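# A SHORT PROOF OF THE PROJECTED CERTIFICATE UNDER RANK-TWO UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A score built from pairwise inner products can be certified only by bounding it over every admissible value of its missing vectors. For vectors in the unit cube near a rational plane, Anonymous (2027) showed that the projected maximum is computable in polynomial time and determines the true maximum up to an error quadratic in the radius. We give a simpler proof of this theorem, relying only on linear programming. The positive and negative parts of one vector in the plane yield orthogonal coordinates that are nonnegative on every feasible point touching an upper face of the cube. It then suffices to sort a list of candidates and round down the solution of a linear program. We also shorten the proofs of the accompanying hardness theorems. One application of Hoffman's error bound replaces the perturbation analysis, and a generic choice replaces the numerical verification of the sixteen-dimensional geometry.

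## 1 INTRODUCTION

When some inputs to a score are missing, a threshold decision depends on the worst admissible completion. An upper bound on the maximum can prove the decision safe, and a high-scoring completion can prove it unsafe.

Anonymous (2027), cited below as [CPR], studies nonnegative combinations of inner products whose unknown vectors lie in the unit cube, within a small residual of a plane. Its main theorem computes the maximum of the projected score exactly and lifts the maximizer to a nearly optimal completion. Two further theorems show that the remaining second-order term is hard.

The proof in [CPR] is the only earlier one we know. It derives a global halfplane description of the projected domain from the facets of zonotopes. It then widens the nonnegative cone of the plane by a calibrated amount and shows that intersecting the domain with this cone preserves the optimum. Finally, it builds a response chain, signs the increments through an inverse Gram matrix, and constructs a cut network.

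We start from two observations. First, in orthogonal coordinates the undominated points of any finite planar set form a staircase, whose steps automatically have positive inner products. Second, any unknown vector can be pushed upward at no loss until one of its entries equals 1. We therefore need only orthogonal coordinates that are nonnegative on such vectors. These come from the identity

$$\langle Pz^+,Pz^-\rangle=-\|(I-P)z^+\|^2,$$

which holds for every $z$ in the range of an orthogonal projector $P$.

**Contributions.**

- **A short proof of the main theorem.** Section 3 proves Theorem 1 in full. It uses no extreme rays, widened or dual cone, restricted domain, Gram inverse, or flow network.
- **A short proof of the hardness results.** Section 4 treats zero radius, second order, and fixed positive radius in one argument, with no numerical tables.

We keep the overall plan of [CPR]: list candidates, order them, optimize, and lift. None of its lemmas is assumed. Section 5 attributes the ingredients.

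## 2 MODEL AND MAIN RESULTS

Let $S\subset\mathbb R^n$ be a rational two-dimensional subspace spanned by $C=S\cap\mathbb R^n_+$, and let $P$ be its orthogonal projector. For a radius $\varepsilon\ge0$, put

$$K_\varepsilon=\{b\in[0,1]^n:\|(I-P)b\|_\infty\le\varepsilon\},\qquad Q_\varepsilon=PK_\varepsilon .$$

Rational weights $w_{ij}=w_{ji}\ge0$ and rational *native fields* $h_i\in C$ define the score of $B=(b_1,\dots,b_g)$:

$$J(B)=\sum_{i<j}w_{ij}\langle b_i,b_j\rangle+\sum_i\langle h_i,b_i\rangle .$$

Write $U_\varepsilon=\max_{K_\varepsilon^g}J$, $V_\varepsilon=\max_{Q_\varepsilon^g}J$, and $W=\sum_{i<j}w_{ij}$. Both $n$ and $g$ are part of the input, and time means bit complexity. Unmarked norms are Euclidean. Since $J$ is affine in each column, its maximum over a product of polytopes is attained at a tuple of vertices.

The following theorems are those of [CPR], with the same numbering.

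**Theorem 1 (Projected certificate).** *From $S$ one can compute, in polynomial time, a rational $\varepsilon_B(S)>0$ of polynomial length with the following property. For each rational $0\le\varepsilon\le\varepsilon_B(S)$, a polynomial-time algorithm returns $V_\varepsilon$ exactly, together with $B^{\rm lift}\in K_\varepsilon^g$ such that*

$$V_\varepsilon-nW\varepsilon^2\le J(B^{\rm lift})\le U_\varepsilon\le V_\varepsilon+nW\varepsilon^2. \tag{1}$$

Thus $[J(B^{\rm lift}),V_\varepsilon+nW\varepsilon^2]$ contains $U_\varepsilon$ and has width at most $2nW\varepsilon^2$, and $|U_\varepsilon-V_\varepsilon|\le nW\varepsilon^2$. Our formula for $\varepsilon_B$ differs from the one in [CPR]. Appendix B shows that the argument covers that value too.

**Theorem 2 (Perturbation coefficients).** *Given all data except $\varepsilon$, one can compute in polynomial time a rational $\varepsilon_0>0$ such that $U_\varepsilon=U_0+\Lambda\varepsilon+\Gamma\varepsilon^2$ on $[0,\varepsilon_0]$. The slope $\Lambda$ is nonnegative and can be found exactly in polynomial time. Testing $\Gamma\ge\tau$ for rational $\tau$ is NP-complete. It is strongly NP-complete for one fixed rational $S\subset\mathbb R^{16}$, even when the fields are strictly positive, take four fixed directions, and give a unique maximizer at radius zero.*

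**Theorem 3 (Fixed positive radius).** *For some fixed rational $S\subset\mathbb R^{16}$ and rational $\varepsilon_*>0$, the following holds at each fixed rational $\varepsilon\in(0,\varepsilon_*]$. Testing $U_\varepsilon\ge\tau$ is strongly NP-complete, and maximizing $J$ over $K_\varepsilon^g$ admits no FPTAS unless $\mathrm P=\mathrm{NP}$.*

## 3 A PROJECTED ORACLE BY SORTING AND ROUNDING

We list the vertices of $Q_\varepsilon$, choose coordinates in which dominated points can be discarded, and optimize over what remains. The only algorithmic result we cite is that rational linear programs can be solved exactly in polynomial time (Schrijver, 1986).

### 3.1 A list of projected candidates

**Lemma 4 (Candidates).** *For rational $\varepsilon\ge0$, one can compute in polynomial time a set $X\subset Q_\varepsilon$ of $O(n^3)$ rational points containing every vertex of $Q_\varepsilon$.*

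*Proof.* A point $s\in S$ lies in $Q_\varepsilon$ exactly when some $e$ with $Pe=0$ lies in the box

$$\ell_j(s):=\max\{-\varepsilon,-s_j\}\le e_j\le\min\{\varepsilon,1-s_j\}=:u_j(s).$$

This means that the box is nonempty and its projection cannot be strictly separated from $0$. Equivalently,

$$\ell(s)\le u(s),\qquad \langle t^+,u(s)\rangle-\langle t^-,\ell(s)\rangle\ge0\quad\text{for all }t\in S, \tag{2}$$

where $t=t^+-t^-$ is the decomposition into positive and negative parts.

Each coordinate not identically zero on $S$ defines a line $t_j=0$ in $S$. At least two of these lines differ, since no nonzero $t$ lies on all of them. They cut $S$ into at most $2n$ sectors, each generated by its boundary rays. The expression in (2) is linear in $t$ on each sector, so it suffices to test one rational $t$ on each ray.

The lines $s_j=\varepsilon$ and $s_j=1-\varepsilon$ cut $S$ into $O(n^2)$ closed cells, on each of which $\ell$ and $u$ are affine. The part of $Q_\varepsilon$ in one cell is thus a bounded planar set given by $O(n)$ explicit linear inequalities. Let $X$ consist of the vertices of all these parts. ∎

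### 3.2 Orthogonal coordinates and undominated candidates

Call a point of $K_\varepsilon$ *saturated* if one of its entries equals 1. Every nonzero $c\in C$ has a saturated positive multiple, namely $c/\|c\|_\infty$.

**Lemma 5 (Coordinates).** *From $S$ one can compute in polynomial time a rational $\varepsilon_B>0$ and a rational orthogonal basis $a_1,a_2$ of $S$ such that $\langle a_1,b\rangle\ge0$ and $\langle a_2,b\rangle\ge0$ for every saturated $b\in K_{\varepsilon_B}$.*

*Proof.* Choose a nonzero rational $z\in S$ whose entries sum to zero, scaled so that $\|z^+\|_1=\|z^-\|_1=1$. Since $(I-P)z=0$, the two parts have the same residual $r=(I-P)z^\pm$, and $\|r\|\le1$. Their supports are disjoint, so

$$\langle Pz^+,Pz^-\rangle=\langle z^+,z^-\rangle-\|r\|^2=-\|r\|^2 .$$

If $r=0$, take $a_1=z^+$, $a_2=z^-$, and $\varepsilon_B=1$. Otherwise put

$$\delta=\frac{\|r\|^2}{3n},\qquad \varepsilon_B=\frac\delta2,\qquad f_\pm=z^\pm+\delta\mathbf 1 .$$

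Then $\langle Pf_+,Pf_-\rangle\le-\|r\|^2+2\delta\sqrt n+\delta^2n\le0$. All entries of $f_\pm$ are at least $\delta$, and $\|f_\pm\|_1\le4/3$. Hence every saturated $b\in K_{\varepsilon_B}$ satisfies

$$\langle Pf_\pm,b\rangle=\langle f_\pm,b\rangle-\langle f_\pm,(I-P)b\rangle\ge\delta-\tfrac43\varepsilon_B>0 .$$

Gram–Schmidt gives orthogonal vectors $a_1=Pf_+$ and $a_2=Pf_-+\lambda Pf_+$ with $\lambda\ge0$. Both have positive inner product with every saturated point, and in particular both are nonzero. ∎

Fix $\varepsilon\le\varepsilon_B$, and use $\varphi(s)=\langle a_1,s\rangle$ and $\psi(s)=\langle a_2,s\rangle$ as coordinates on $S$. Then

$$\langle s,t\rangle=\frac{\varphi(s)\varphi(t)}{\|a_1\|^2}+\frac{\psi(s)\psi(t)}{\|a_2\|^2}\qquad(s,t\in S). \tag{3}$$

Both coordinates are nonnegative on projections of saturated points, and hence on $C$. Say that $s'\ne s$ *dominates* $s$ if $\varphi(s')\ge\varphi(s)$ and $\psi(s')\ge\psi(s)$. Let $Y$ be the set of points of $X$ that no point of $X$ dominates.

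**Lemma 6 (Undominated candidates suffice).** *We have $V_\varepsilon=\max_{Y^g}J$.*

*Proof.* Among the maximizers of $J$ on $Q_\varepsilon^g$, take one with the largest $T=\sum_i(\varphi+\psi)(s_i)$. With the other columns fixed, the choices of $s_i$ preserving $J$ and $T$ form a face of $Q_\varepsilon$. We may therefore assume that every $s_i$ is a vertex, and so lies in $X$. Write $s_i=Pb_i$ with $b_i\in K_\varepsilon$. The coefficient of $s_i$ in $J$ is

$$t_i=h_i+\sum_{j\ne i}w_{ij}s_j=P\Big(h_i+\sum_{j\ne i}w_{ij}b_j\Big).$$

Suppose $b_i$ is not saturated. Then $b_i+c\in K_\varepsilon$ for a small nonzero $c\in C$. We have $\langle t_i,c\rangle\ge0$, because $t_i$ is the projection of a nonnegative vector. Replacing $s_i$ by $s_i+c$ increases $T$ without decreasing $J$, a contradiction.

So every $b_j$ is saturated, which gives $\varphi(t_i),\psi(t_i)\ge0$ for all $i$. By (3), replacing $s_i$ by a dominating point would again increase $T$ without decreasing $J$. Hence every $s_i$ lies in $Y$. ∎

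### 3.3 Rounding and the certificate

**Algorithm 1: Projected certificate.**

1. Compute $X$ and $a_1,a_2$ by Lemmas 4 and 5.
2. Discard the dominated points of $X$ and sort the rest.
3. Maximize (4) below by linear programming, and round the solution down.
4. Lift each selected point to $K_\varepsilon$ by linear programming.

*Proof of Theorem 1.* Sort $Y$ as $y^0,\dots,y^m$ by increasing $\varphi$, so that $\psi$ decreases. Each step $d^k=y^k-y^{k-1}$ has $\varphi(d^k)>0>\psi(d^k)$. By (3), $\langle d^k,d^l\rangle>0$ for all $k,l$.

Let $\Xi=\{\xi\in\mathbb R^{g\times m}:1\ge\xi_{i1}\ge\dots\ge\xi_{im}\ge0\text{ for all }i\}$. Its 0/1 points correspond to $Y^g$ through $s_i=y^0+\sum_k\xi_{ik}d^k$. A product of two bits equals their minimum, so at these points $J$ equals

$$F(\xi)=F_0(\xi)+\sum_{i<j}\sum_{k,l}w_{ij}\langle d^k,d^l\rangle\min\{\xi_{ik},\xi_{jl}\}, \tag{4}$$

where $F_0$ collects the constant and linear terms. The minima have nonnegative coefficients. Replacing each by a variable bounded above by both arguments turns the maximization of $F$ over $\Xi$ into a linear program of polynomial size.

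Let $\xi$ be optimal. For $0<\theta<1$, let $\xi^\theta\in\Xi$ be the 0/1 point marking the entries of $\xi$ that are at least $\theta$. Integrating term by term gives

$$F(\xi)=\int_0^1F(\xi^\theta)\,d\theta .$$

The integrand never exceeds $F(\xi)$, so it equals $F(\xi)$ almost everywhere. For all $\theta$ close to 1, $\xi^\theta=\lfloor\xi\rfloor$. Thus $\lfloor\xi\rfloor$ is optimal, and by Lemma 6 it encodes a tuple $s^*$ with $J(s^*)=V_\varepsilon$.

Obtain $B^{\rm lift}$ by solving the linear systems $b_i\in K_\varepsilon$, $Pb_i=s_i^*$. For any $B\in K_\varepsilon^g$ with residuals $e_i=(I-P)b_i$, the condition $h_i\in S$ gives

$$|J(B)-J(PB)|=\Big|\sum_{i<j}w_{ij}\langle e_i,e_j\rangle\Big|\le nW\varepsilon^2 .$$

Applying this to $B^{\rm lift}$ and to a maximizer on $K_\varepsilon^g$ proves the outer inequalities of (1). The middle one holds by feasibility. ∎

## 4 THE PERTURBATION BOUNDARY THROUGH AN ERROR BOUND

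We now prove the hardness statements, using two published results.

**Three-terminal cut** (Dahlhaus et al., 1994). Given an unweighted graph with three terminals, let $c_*$ be the least number of edges whose removal separates the terminals pairwise. Deciding $c_*\le c$ for a given integer $c$ is NP-complete.

**Hoffman's bound** (Hoffman, 1952; Peña et al., 2021, Proposition 1). Every real matrix $A$ has a constant $\kappa$ with the following property. For every $d$ such that $\{b:Ab\le d\}$ is nonempty, each point $b$ is within distance $\kappa\|(Ab-d)^+\|_\infty$ of that set.

Because $\kappa$ does not depend on $d$, one estimate will serve all small radii.

### 4.1 A generic plane carries exactly three labels

A *sign vector* is an element of $\{-1,1\}^{16}$.

**Lemma 7 (Fixed geometry).** *There are a rational plane $S\subset\mathbb R^{16}$, index pairs $I_0,\dots,I_3$, and pairwise orthogonal sign vectors $\sigma^1,\sigma^2,\sigma^3$ such that, for each $k\in\{0,1,2,3\}$:*

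*(a) exactly one $p^k\in S$ equals 1 on $I_k$, and its other entries lie in $(0,1)$;*

*(b) the vector $q^k=P\mathbf 1_{I_k}$ is strictly positive;*

*(c) the sign vectors in $R_k=\{z\in S^\perp\cap[-1,1]^{16}:z=-1\text{ on }I_k\}$ are $\sigma^1,\sigma^2,\sigma^3$ if $k=0$, and $\sigma^k$ alone otherwise.*

*Proof.* Take the blocks and pairs

$$G_0=\{2,3,5,7\},\quad G_1=\{1,8,9,10\},\quad G_2=\{4,11,12,13\},\quad G_3=\{6,14,15,16\},$$
$$I_0=\{2,3\},\quad I_1=\{1,2\},\quad I_2=\{3,4\},\quad I_3=\{5,6\}.$$

Let $\sigma^k$ be $-1$ on $G_0\cup G_k$ and $+1$ elsewhere. These three vectors are orthogonal. Their span $Z$ consists of the block-constant vectors of sum zero, so its only sign vectors are the $\pm\sigma^k$. The complement $Z^\perp$ consists of the vectors with four equal block sums. It contains $\mathbf 1$ and the following vector, whose block sums vanish:

$$x=(1,2,3,4,5,6,-10,-1,100,-100,-4,0,0,-6,0,0).$$

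Choose $y\in Z^\perp$ with $y_j=-x_j^2$ for $j\le6$ and $y_j<-x_j^2$ for $j>6$. This is possible because each block has an index above 6. Each $I_k$ selects two points $(x_j,y_j)$ of a concave parabola at consecutive integers. The other fourteen points therefore lie strictly below the line through these two.

That property is open. Perturb $y$ within $Z^\perp$ to a rational vector that keeps it and satisfies $\langle y,\sigma\rangle\ne0$ for every sign vector $\sigma\notin Z$. This requires avoiding only finitely many hyperplanes of $Z^\perp$. For a sufficiently small rational $\eta>0$, set

$$S=\operatorname{span}(x,\mathbf 1+\eta y)\subset Z^\perp .$$

(a) There are $\lambda,\mu$ with $y+\lambda x\le\mu\mathbf 1$, with equality exactly on $I_k$. For small $\eta$, the point $p^k=(\mathbf 1+\eta y+\eta\lambda x)/(1+\eta\mu)$ has the required entries. It is unique because the restrictions of $p^k$ and $x$ to $I_k$ are independent.

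(b) As $\eta\to0$, we have $P_{ij}\to1/16+x_ix_j/\|x\|^2$. For $j\le6$ this limit is at least $1/16-600/20000>0$.

(c) Take $\eta\|y\|_1<1$. If a sign vector $\sigma$ is orthogonal to $\mathbf 1+\eta y$, the integer $\langle\mathbf 1,\sigma\rangle$ must vanish. Then $\langle y,\sigma\rangle=0$, so $\sigma\in Z$. The sign vectors in $S^\perp$ are thus exactly the $\pm\sigma^k$. Finally, $I_0\subset G_0$, while $I_k$ meets both $G_0$ and $G_k$ for $k\ge1$. ∎

By (b), the cone $C$ spans $S$ and contains each $q^k$.

### 4.2 One exchange covers all small radii

Take a graph with $m$ edges and terminals numbered $1,2,3$. Give every vertex two twin columns. They have type $k$ at terminal $k$, and type 0 elsewhere. Join twins with weight $L$, and for each graph edge join the first twins of its endpoints with weight 1. A column $i$ of type $k(i)$ has field $h_i=Hq^{k(i)}$. Put $\mathcal B=\sum_{i<j}w_{ij}\langle p^{k(i)},p^{k(j)}\rangle$.

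**Proposition 8 (Exact value).** *There are a rational $\varepsilon_*>0$ and positive integers $\kappa,\nu$, all independent of the graph, such that the choices $L=16\nu m+1$ and $H=4\kappa W+1$ give*

$$U_\varepsilon=2Hg(1+\varepsilon)+\mathcal B(1+\varepsilon)^2+16(W-c_*)\varepsilon^2\qquad(0\le\varepsilon\le\varepsilon_*). \tag{5}$$

*The maximizer at radius zero is unique.*

*Proof.* *Step 1: the exposed faces.* For $b\in K_\varepsilon$ with residual $e$,

$$\langle q^k,b\rangle=\sum_{j\in I_k}(b_j-e_j)\le2(1+\varepsilon).$$

Equality means that $b=1$ and $e=-\varepsilon$ on $I_k$, and then $Pb=(1+\varepsilon)p^k$ by (a). So the equality set lies in

$$\Phi_k=(1+\varepsilon)p^k+\varepsilon R_k .$$

Choose $\varepsilon_*$ so that the entries of each $p^k$ outside $I_k$ lie in $[2\varepsilon_*,1-2\varepsilon_*]$. For $\varepsilon\le\varepsilon_*$ we have $\Phi_k\subset K_\varepsilon$, so the equality set is exactly $\Phi_k$. It is nonempty by (c).

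*Step 2: maximizers lie on these faces.* The set $\Phi_k$ is defined by the inequalities of $K_\varepsilon$ and $\langle q^k,b\rangle\ge2(1+\varepsilon)$. Only the right-hand sides depend on $\varepsilon$. Let $\kappa$ be an integer Hoffman constant for all four systems.

Suppose a feasible column of type $k$ has deficit $\Delta=2(1+\varepsilon)-\langle q^k,b_i\rangle>0$. Move it to $\Phi_k$ through a distance at most $\kappa\Delta$. Its field term gains $H\Delta$. Every column has norm at most 4, so the pair terms lose at most $4W\kappa\Delta<H\Delta$.

Hence every maximizer has $b_i=(1+\varepsilon)p^{k(i)}+\varepsilon z_i$ with $z_i\in R_{k(i)}$. This gives uniqueness at $\varepsilon=0$. By orthogonality, the score of such a tuple is

$$2Hg(1+\varepsilon)+\mathcal B(1+\varepsilon)^2+(16W-\mathcal L)\varepsilon^2,\qquad \mathcal L=\sum_{i<j}w_{ij}\big(16-\langle z_i,z_j\rangle\big).$$

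*Step 3: the least loss is $16c_*$.* The loss $\mathcal L$ is minimized at a tuple of vertices of the sets $R_k$. For two such vertices, $16-\langle z,z'\rangle$ is nonnegative and vanishes only if they are the same sign vector. There are finitely many vertices, so its positive values are at least $1/\nu$ for some fixed integer $\nu$.

By (c), giving every twin pair a common sign vector amounts to labelling the graph by $\{1,2,3\}$, with label $k$ at terminal $k$. The loss is then 16 times the number of edges with differently labelled ends, which is at most $16m$. Every other tuple of vertices loses at least $L/\nu>16m$. The edges with differently labelled ends separate the terminals, and every separating set yields such a labelling through its components. So the least loss is $16c_*$. ∎

*Proof of Theorem 3 and of the hardness in Theorem 2.* Equation (5) gives $\Gamma=\mathcal B+16(W-c_*)$. Substituting $c$ for $c_*$ gives a threshold for $\Gamma$, and one for $U_\varepsilon$ at any fixed $\varepsilon\in(0,\varepsilon_*]$. Each is reached exactly when $c_*\le c$. We may assume $0\le c\le m$. All data then have a fixed common denominator and polynomially bounded numerators, so both problems are strongly NP-hard.

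A tuple of vertices of $K_\varepsilon$ is an NP witness for $U_\varepsilon\ge\tau$. The value (5) is polynomially bounded and changes by the constant $16\varepsilon^2$ when $c_*$ changes by one. An FPTAS would therefore compute $c_*$ in polynomial time. ∎

Appendix A proves the remaining assertions of Theorem 2.

## 5 RELATED WORK

**The original proofs.** The model and Theorems 1–3 are due to [CPR]. From its proof of Theorem 1 we keep the clipping lines and support tests, the use of Pareto-ordered candidates, and the residual estimate. From its reduction we keep the source problem, the block labels, the fields $P\mathbf 1_I$, and the twin columns. The appendices also follow its arguments. The new steps are Lemma 5, its use through saturation in Lemma 6, the generic construction in Lemma 7, and the use of an error bound in Proposition 8. Table 1 shows what has changed.

Table 1: Corresponding steps of the two proofs.

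| Step | [CPR] | Here |
|---|---|---|
| Candidates | Zonotope facets, degenerate cases, gluing by concavity | One separation argument, applied cell by cell |
| Ordering | Extreme rays, widened and dual cones, anchor point, response chain, Gram inverse | Coordinates from $z^\pm$, one extremal argument |
| Optimization | Cut network with prefix arcs | Rounding down a linear program |
| Hard geometry | Explicit perturbed matrix, exact numerical bounds | A parabola and a generic choice |
| Hard value | Nominal pinning, first-order fibre, vertex branches, two replacements | One use of Hoffman's bound |

The longer construction in [CPR] supplies explicit constants for its hard instances. We prove only that such constants exist, which is what Theorems 2 and 3 assert.

**Ordered labels.** The linear program for (4) is an instance of the selection and closure problems of Rhys (1970) and Picard (1976), so it can also be solved by minimum cut. Level-set encodings appear in Ishikawa (2003) and Darbon (2009). Integration over a common threshold is the standard argument for the Lovász extension; see Bach (2019). Luo & Yang (2026) relate nonobtuse increments to the Monge property.

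**Convex geometry.** The finite form of (2) is a special case of Rockafellar's elementary-vector criterion for a subspace to meet a box (Rockafellar, 1970, Section 22). Placing pairwise nonobtuse planar vectors in a quadrant is classical in nonnegative factorization (Gray & Wilson, 1980). Splitting an eigenvector into positive and negative parts is a familiar device in Perron–Frobenius theory. Deriving an exact penalty from an error bound is also standard.

## 6 CONCLUSION

The projected certificate follows from a choice of orthogonal coordinates, and the small radius is needed only to keep them nonnegative on saturated points. The hardness results follow from one exact penalty that holds uniformly in the radius.

## AI USE STATEMENT

This paper was written by an AI system. No proof relies on computer calculation, and none has been machine-checked.

## REFERENCES

Anonymous. Certifying pairwise readouts under rank-two representation uncertainty. Submission to ICLR 2027. Cited as [CPR].

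F. Bach. Submodular functions: from discrete to continuous domains. *Mathematical Programming*, 175:419–459, 2019. arXiv:1511.00394.

E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM Journal on Computing*, 23(4):864–894, 1994.

J. Darbon. Global optimization for first order Markov random fields with submodular priors. *Discrete Applied Mathematics*, 157(16):3412–3423, 2009.

L. J. Gray and D. G. Wilson. Nonnegative factorization of positive semidefinite nonnegative matrices. *Linear Algebra and its Applications*, 31:119–127, 1980.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265, 1952.

H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25(10):1333–1336, 2003.

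L. Luo and J. Yang. From cone geometry to Monge structure: Local defects and global regret in high-dimensional optimal transport. arXiv:2606.04695, 2026.

J. Peña, J. C. Vera, and L. F. Zuluaga. New characterizations of Hoffman constants for systems of linear constraints. *Mathematical Programming*, 187:79–109, 2021. arXiv:1905.02894.

J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22(11):1268–1272, 1976.

J. M. W. Rhys. A selection problem of shared fixed costs and network flows. *Management Science*, 17(3):200–207, 1970.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

## A THE LOCAL EXPANSION AND ITS SLOPE

We complete Theorem 2 by the basis argument of [CPR, Appendix B].

**Expansion.** Write $K_\varepsilon=\{b:Ab\le d+\varepsilon d'\}$ with integer entries of absolute value at most $M$. Each choice of $n$ independent rows, taken with equality, defines an affine path $b(\varepsilon)$. Every vertex of $K_\varepsilon$ is the value of such a path. By Cramer's rule, the coefficients of a path have a common denominator and numerators of absolute value at most $D=n!M^n$.

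Let $E$ be a common denominator of the weights and fields, and put

$$N=ED^g+(n+1)MD+2nD^2\Big\lceil W+\sum_i\|h_i\|_1\Big\rceil,\qquad \varepsilon_0=\frac1{5N^3}.$$

Both numbers are computable in polynomial time. The constraint slacks along a path, and the score along a $g$-tuple of paths, are polynomials of degree at most two. Their coefficients have absolute value and denominator at most $N$.

Consider a nonzero slack or a nonzero difference of two scores. Its lowest nonzero coefficient is at least $N^{-2}$ in absolute value, and the others are at most $2N$. Since $4N\varepsilon_0<N^{-2}$, its sign is constant on $(0,\varepsilon_0]$. One tuple of paths is therefore feasible and optimal throughout this interval.

The limit of that tuple at zero lies in $K_0^g$, so its constant coefficient is at most $U_0$. Since $U_\varepsilon\ge U_0$, the constant coefficient equals $U_0$ and $\Lambda\ge0$.

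**Slope.** Theorem 1 computes $U_0=V_0$. It also computes $V_\varepsilon$ at $\varepsilon=\min\{\varepsilon_0,\varepsilon_B,1/(3N^2(N+nW))\}$, where

$$\Big|\frac{V_\varepsilon-U_0}{\varepsilon}-\Lambda\Big|\le(|\Gamma|+nW)\varepsilon<\frac1{2N^2}.$$

At most one rational with denominator at most $N$ lies this close to a given number. Continued fractions find it in polynomial time (Schrijver, 1986, Chapter 6).

**Membership in NP.** A witness for $\Gamma\ge\tau$ is a tuple of paths, feasible at $\varepsilon_0$, whose score is $U_0+\Lambda\varepsilon+\Gamma'\varepsilon^2$ with $\Gamma'\ge\tau$. These conditions can be checked in polynomial time. Such a tuple is feasible throughout $(0,\varepsilon_0]$, so $\Gamma'\le\Gamma$. The optimal tuple has $\Gamma'=\Gamma$. ∎

## B THE ORIGINAL RADIUS

This appendix is not needed for Theorems 1–3. It checks that the conclusion of Lemma 5 also holds at the radius chosen in [CPR], so the rest of Section 3 applies there unchanged.

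Let $u,v$ be rational generators of $C$. If $u\perp v$, the basis $u,v$ works at every radius. Otherwise choose indices $k,l$ with $v_k=0<u_k$ and $u_l=0<v_l$. The radius of [CPR] is $\varepsilon'=q/(2\gamma M)$, where

$$q=\frac{\langle u,v\rangle}{4(\|u\|^2+\|v\|^2)}\le\frac18,\qquad\gamma=\|u+v\|_\infty,\qquad M=\max\{1/u_k,1/v_l\}.$$

Since $\gamma M\ge1$, we have $\varepsilon'\le1/16$.

Let $b\in K_{\varepsilon'}$ be saturated, and write $Pb=\alpha u+\beta v$. Some entry of $Pb$ is at least $1/2$, so $\max\{\alpha,\beta\}\ge1/(2\gamma)$. Entries $k$ and $l$ are at least $-\varepsilon'$, so $\min\{\alpha,\beta\}\ge-q/(2\gamma)$. With $\tilde u=u-qv$ and $\tilde v=v-qu$, both coefficients in

$$(1-q^2)Pb=(\alpha+q\beta)\tilde u+(\beta+q\alpha)\tilde v$$

are therefore nonnegative. Moreover, $\langle\tilde u,\tilde v\rangle=(3/4+q^2)\langle u,v\rangle>0$. Each vector of the Gram–Schmidt basis obtained from $\tilde u,\tilde v$ thus has nonnegative inner product with both $\tilde u$ and $\tilde v$, and hence with $b$. ∎
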